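# Second-Order Minimax Estimation of the Global Minimum Variance Portfolio in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Parolya and Schmid shrink the sample global minimum variance (GMV) portfolio of $p$ assets towards a target. For $p/n\to c\in(0,1)$ they show that their estimated intensity has the same limit as the oracle intensity. This is a first-order statement about one line of portfolios. We prove that, for normal returns, their estimator is minimax among all estimators, up to and including the second-order term of the out-of-sample variance. We find the exact asymptotic minimax regret relative to their oracle, with no restriction on the covariance matrix, whenever $p\to\infty$ and $(n-p)/\sqrt n\to\infty$. It is $2/n$ for $c=0$, about $3.54/n$ for $c=1/2$, and $16n/(27(n-p)^2)$ for $c=1$. In their distribution-free model we sharpen the convergence of the oracle intensity to a central limit theorem and obtain the limit law of the regret.

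## 1 Introduction

The GMV portfolio goes back to Markowitz (1952). It minimizes $\mathbf w'\Sigma_n\mathbf w$ subject to $\mathbf w'\mathbf 1=1$, where $\Sigma_n$ is the covariance matrix of $p$ asset returns. Its weights and its variance are
$$\mathbf w_{GMV}=\frac{\Sigma_n^{-1}\mathbf 1}{\mathbf 1'\Sigma_n^{-1}\mathbf 1},\qquad \sigma^2_{GMV}=\frac1{\mathbf 1'\Sigma_n^{-1}\mathbf 1}.$$

The traditional estimator inserts the sample covariance matrix of $n$ observations. If $p/n\to c\in(0,1)$, this inflates the out-of-sample variance by the factor $1/(1-c)$. Frahm and Memmel (2010) showed that shrinkage towards a target portfolio dominates it. The main theorem of Bodnar, Parolya and Schmid (2018, Theorem 2.1), cited below as BPS, identifies the best amount of shrinkage. The loss-minimizing intensity converges almost surely to $(1-c)R_{\mathbf b}/(c+(1-c)R_{\mathbf b})$, where $R_{\mathbf b}$ is the relative loss of the target. Their bona fide estimator uses a consistent estimate of this limit.

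Bodnar, Dmytriv, Parolya and Schmid (2019) proved that the estimated intensity is asymptotically normal for normal returns. Other authors changed the family of estimators. They use nonlinear shrinkage (Ledoit and Wolf (2017), Bodnar, Derumigny and Parolya (2026)), double shrinkage (Bodnar, Parolya and Thorsén (2024)), or pseudo-inverses and ridge inverses (Bodnar and Parolya (2024), Chang et al. (2026)). These papers derive first-order limits or optimize within a prescribed family.

The closest optimality results concern the equivalent regression problem. Dicker (2013) proved that scalar shrinkage of least squares is first-order optimal among estimators that are equivariant under all linear transformations. The ridge and nonlinear methods above are not in this class. The full linear group is not amenable, so minimaxity does not follow either. If the covariance of the regressors is known, the asymptotically minimax rule is instead a ridge estimator (Dicker (2016)).

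This paper determines how close an arbitrary estimator can come to the BPS oracle. We expand the expected losses of the oracle and of the bona fide estimator to second order, uniformly over all covariance matrices. We then prove a lower bound for all estimators that matches the second-order constant. We know of no earlier bound of this precision for the problem. The results include the boundary $c=1$, which the theory of BPS leaves out.

The lower bound starts from the reduction by the triangular group that Giri, Kiefer and Stein (1963) used for tests. We construct a prior under which the triangular regression coefficients are exactly independent and normal. Its second moments follow the profile in the local minimax theory of Giri and Kiefer (1964). A martingale argument shows that linear shrinkage is Bayes for this prior up to an error below the second order. An argument of van Trees type (see Gill and Levit (1995)) then gives the cost of estimating the intensity.

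Section 2 states the results, Section 3 summarizes them, and the appendix (Section 4) contains the proofs.

## 2 Second-order optimal estimation of the GMV portfolio

As in BPS, the $p\times n$ matrix of returns and its sample covariance matrix are
$$\mathbf Y_n=\boldsymbol\mu_n\mathbf 1'+\Sigma_n^{1/2}\mathbf X_n,\qquad \mathbf S_n=\tfrac1n\mathbf Y_n\big(\mathbf I-\tfrac1n\mathbf 1\mathbf 1'\big)\mathbf Y_n'.$$
We use the following assumptions.

- **(A1)** $\Sigma_n$ is nonrandom and positive definite. The target $\mathbf b_n$ is nonrandom and $\mathbf b_n'\mathbf 1=1$.
- **(A2)** The entries of $\mathbf X_n$ are i.i.d. from a fixed law with mean 0, variance 1 and a finite moment of order $4+\epsilon_0$ for some $\epsilon_0>0$.
- **(A3)** The entries of $\mathbf X_n$ are i.i.d. standard normal.

No bound is placed on the spectrum of $\Sigma_n$, on $\sigma^2_{GMV}$ or on the variance of the target.

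The relative loss of a portfolio is $R(\mathbf w)=\mathbf w'\Sigma_n\mathbf w/\sigma^2_{GMV}-1$, and we write $R_{\mathbf b}=R(\mathbf b_n)$. For $p<n$ let
$$\hat{\mathbf w}(a)=a\,\frac{\mathbf S_n^{-1}\mathbf 1}{\mathbf 1'\mathbf S_n^{-1}\mathbf 1}+(1-a)\mathbf b_n .$$
The BPS oracle is $\hat{\mathbf w}_{O}=\hat{\mathbf w}(\alpha_n^*)$, where the random intensity $\alpha^*_n$ minimizes $R(\hat{\mathbf w}(a))$ over $a\in\mathbb R$. Their bona fide estimator is $\hat{\mathbf w}_{BF}=\hat{\mathbf w}(\hat\alpha)$, where
$$\hat\alpha=\frac{(1-p/n)\hat R}{p/n+(1-p/n)\hat R},\qquad \hat R=(1-p/n)\,\mathbf b_n'\mathbf S_n\mathbf b_n\,\mathbf 1'\mathbf S_n^{-1}\mathbf 1-1 .$$

### 2.1 Oracle and bona fide estimators. Case $p<n-1$

Put
$$\gamma=\frac{p-1}{n-p-1},\qquad \alpha_n=\frac{R_{\mathbf b}}{R_{\mathbf b}+\gamma},\qquad \delta_n=\frac{n}{(n-p)^2}.$$
In this notation BPS show that $\alpha_n^*$ and $\hat\alpha$ are both close to $\alpha_n$, and that both losses are close to $\gamma\alpha_n$. The next terms are described by the polynomials
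$$K_0(a)=2(1-a)\{a^2+(1+\gamma a)^2\},$$
$$K_1(a)=(1+\gamma)a(1-2a)^2+2(1+\gamma)^2a^2(1-a),$$
$$K(a)=K_0(a)+K_1(a)=(1+\gamma)a+2(1-a)\{(\gamma a)^2+(1+\gamma a)^2\}.$$

**Theorem 2.1.** *Assume (A1) and (A3). There is an absolute constant $C$ such that, if $\min(p,n-p)\ge C$, then*
$$\Big|E R(\hat{\mathbf w}_{O})-\gamma\alpha_n+\frac{K_1(\alpha_n)}n\Big|+\Big|E R(\hat{\mathbf w}_{BF})-\gamma\alpha_n-\frac{K_0(\alpha_n)}n\Big|\le\frac{C\,\delta_n}{\sqrt{\min(p,n-p)}} .$$

We call $E[R(\hat{\mathbf w})-R(\hat{\mathbf w}_O)]$ the regret of $\hat{\mathbf w}$. For the bona fide estimator it is about $K(\alpha_n)/n$, and its worst case is of order $\delta_n$.

### 2.2 Optimality among all estimators

An estimator is any measurable function $\hat{\mathbf w}$ of $\mathbf Y_n$ with $\hat{\mathbf w}'\mathbf 1=1$. For an interval $I\subset[0,1]$, let $\mathcal M(I)$ be the set of all $(\boldsymbol\mu_n,\Sigma_n)$ with $\alpha_n\in I$. The set $\mathcal M([0,1])$ is the whole parameter space. Our main result is the following.

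**Theorem 2.2.** *Assume (A1) and (A3). Let $p\to\infty$ and $(n-p)/\sqrt n\to\infty$. Fix a closed interval $I\subset[0,1]$ of positive length. Then, with infima over all estimators,*
$$\inf_{\hat{\mathbf w}}\sup_{\mathcal M(I)}E\big[R(\hat{\mathbf w})-R(\hat{\mathbf w}_{BF})\big]=o(\delta_n),\tag{2.1}$$
$$\inf_{\hat{\mathbf w}}\sup_{\mathcal M(I)}E\big[R(\hat{\mathbf w})-R(\hat{\mathbf w}_{O})\big]=\frac{1+o(1)}{n}\,\max_{a\in I}K(a).\tag{2.2}$$
*The estimator $\hat{\mathbf w}_{BF}$ attains (2.2) for every $I$.*

The competitors may know $I$, however short it is. By (2.1), none of them improves on $\hat{\mathbf w}_{BF}$ by a fixed multiple of $\delta_n$ throughout $\mathcal M(I)$. This applies to ridge, double and nonlinear shrinkage. Larger gains from these methods must come from further properties of $\Sigma_n$. The condition on $n-p$ means that $\delta_n\to0$, that is, that the worst-case regret in Theorem 2.1 vanishes.

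**Corollary 2.1.** *Under the assumptions of Theorem 2.2, let $\mathcal R_n$ be the minimax regret over all $(\boldsymbol\mu_n,\Sigma_n)$.*

*(a) If $p/n\to c\in[0,1)$, then $n\mathcal R_n\to\max_{[0,1]}K$, evaluated at $\gamma=c/(1-c)$. The limit is $2$ for $c=0$ and $2+8/(3\sqrt3)$ for $c=1/2$.*

*(b) If $p/n\to1$, then $\mathcal R_n\sim\dfrac{16}{27}\,\dfrac{n}{(n-p)^2}$.*

Indeed, $K(a)=2-a$ for $\gamma=0$ and $K(a)=2+4a-4a^3$ for $\gamma=1$, while $K(a)/\gamma^2\to4a^2(1-a)$ uniformly as $\gamma\to\infty$.

### 2.3 Case $p\ge n-1$

For completeness we record what happens in larger dimensions. The corresponding fact for linearly equivariant estimators is due to Dicker (2013).

**Proposition 2.1.** *Assume (A1), (A3) and $p\ge\max(2,n-1)$. For every $r>0$,*
$$\inf_{\hat{\mathbf w}}\ \sup_{R_{\mathbf b}=r}ER(\hat{\mathbf w})=r.$$

The target itself is thus exactly minimax. For $c>1$ the oracle of BPS, which uses $\Sigma_n$ in its generalized inverse, has a limiting loss below $R_{\mathbf b}$. No estimator achieves that value in expectation for all covariance matrices.

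### 2.4 Non-normal returns

The lower bounds above hold in every model that contains the normal one. We now describe the two shrinkage portfolios under (A2). Let $\kappa_4=EX_{11}^4-3$ and
$$\mathbf e=\Sigma_n^{1/2}\mathbf w_{GMV}/\sigma_{GMV},\qquad \mathbf v=\Sigma_n^{1/2}(\mathbf b_n-\mathbf w_{GMV})/\sigma_{GMV}.$$
Then $|\mathbf e|=1$, $\mathbf e'\mathbf v=0$ and $|\mathbf v|^2=R_{\mathbf b}$. Put
$$\Omega_1=\frac{\sum_i\{\gamma\alpha_ne_i^2+(2\alpha_n-1)e_iv_i\}^2}{R_{\mathbf b}+\gamma},\qquad \Omega=\frac{\sum_iv_i^2\{e_i+(1-\alpha_n)v_i\}^2}{R_{\mathbf b}+\gamma}.$$

**Theorem 2.3.** *Assume (A1), (A2) and $p/n\to c\in(0,1)$. Let*
$$Z_{1}=\sqrt{n(R_{\mathbf b}+\gamma)}\,(\alpha_n-\alpha_n^*),\qquad Z=\sqrt{n(R_{\mathbf b}+\gamma)}\,(\hat\alpha-\alpha_n^*).$$
*For every real $t$,*
$$Ee^{itZ_1}=e^{-t^2(K_1(\alpha_n)+\kappa_4\Omega_1)/2}+o(1),\qquad Ee^{itZ}=e^{-t^2(K(\alpha_n)+\kappa_4\Omega)/2}+o(1).$$
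*Moreover, $n\{R(\hat{\mathbf w}_{BF})-R(\hat{\mathbf w}_O)\}=Z^2+o_P(1)$.*

The first statement adds a rate and a limit law to the main theorem of BPS, without their bounds on the two variances. Also, $\Omega\le(1+\gamma/4)\max_iv_i^2/(R_{\mathbf b}+\gamma)$. If this bound tends to zero, the scaled excess loss is asymptotically $K(\alpha_n)\chi_1^2$ for every law satisfying (A2).

## 3 Summary

For normal returns the BPS estimator is second-order minimax among all estimators, over the whole parameter space and over every fixed range of the optimal intensity. Its regret $K(\alpha_n)/n$ is the exact worst-case price of not knowing the covariance matrix.

For non-normal returns the same constant governs the limit law of the excess loss, up to an explicit kurtosis term. That statement is in distribution, and we do not claim a minimax constant for a fixed non-normal law. The lower bounds do not exclude gains under a factor model or other restrictions on $\Sigma_n$.

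## 4 Appendix

Throughout,
$$m=p-1,\quad N=n-1,\quad d=n-p,\quad \nu_j=d+j,\quad h=md/N,\quad \Lambda=N/d .$$
Then $h\asymp\min(m,d)$, and $\gamma/h\sim(1+\gamma)^2/n\sim\Lambda/d\sim\delta_n$ as $h\to\infty$.

In Sections 4.2–4.4, $X=O(a)$ means that for each $q$ we have $\|X\|_{L^q}\le C_qa$ once $h$ is large enough, uniformly in all indices. Such bounds can be multiplied, and they are preserved by conditional expectation.

### 4.1 Regression form and invariance

We use the regression form of the problem (see Kempf and Memmel (2006)). Let the columns of the $p\times m$ matrix $\mathbf B$ span $\mathbf 1^\perp$, so that every portfolio is $\mathbf b_n-\mathbf B\beta$. For a return vector $\mathbf y$, regress $r_0=\mathbf b_n'\mathbf y$ on $\mathbf r=\mathbf B'\mathbf y$. The population coefficient $\beta_0$ gives the GMV portfolio, and the residual variance is $\sigma^2=\sigma_{GMV}^2$. The least squares coefficient $\hat\beta_{LS}$ gives $\hat{\mathbf w}(1)$.

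Let $\mathcal L$ be the group of lower triangular matrices with positive diagonal. Write $\operatorname{Cov}(\mathbf r)=L'L$ and $n\mathbf B'\mathbf S_n\mathbf B=U'U$ with $L,U\in\mathcal L$, and put $\theta=L\beta_0/\sigma$. The triple $(L,\theta,\sigma)$ parametrizes $\Sigma_n$ freely, and
$$R(\mathbf b_n-\mathbf B\beta)=|L\beta/\sigma-\theta|^2,\qquad R_{\mathbf b}=|\theta|^2 .$$

Assume (A3) and $d\ge1$. By the Bartlett decomposition, $U=TL$, $U\hat\beta_{LS}=\sigma u$, and the residual sum of squares is $\sigma^2V$, where
$$u=T\theta+\xi,\qquad \xi\sim N(0,\mathbf I_m),\qquad V\sim\chi^2_d .$$
Here $T$ is lower triangular with independent entries, $T_{jj}^2\sim\chi^2_{\nu_j}$, and $T_{ji}\sim N(0,1)$ for $i<j$. The variables $T,\xi,V$ are independent. The statistic $(\bar{\mathbf y},U,\mathcal X)$ with $\mathcal X=(\sigma u,\sigma^2V)$ is sufficient and has a positive density. Put
$$\varepsilon=T^{-1}\xi,\qquad\tilde\theta=T^{-1}u=\theta+\varepsilon,\qquad\text{so that}\qquad R(\hat{\mathbf w}(a))=|a\tilde\theta-\theta|^2 .$$

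The leading $j\times j$ block of $T$ is the Bartlett factor of a Wishart matrix with $\nu_j$ degrees of freedom. Since $\xi$ is spherical,
$$|\varepsilon_{\le j}|^2=|\xi_{\le j}|^2/\chi^2_{d+1},\tag{4.1}$$
with independent numerator and denominator. For $d>1$ this gives $E|\varepsilon|^2=\gamma$. Hence, for nonrandom $a$,
$$E|a\tilde\theta-\theta|^2=a^2\gamma+(1-a)^2R_{\mathbf b}=\gamma\alpha_n+(R_{\mathbf b}+\gamma)(a-\alpha_n)^2.\tag{4.2}$$

The next lemma is a version of the Hunt–Stein theorem.

**Lemma 4.1.** *Let $\Theta\subset\mathbb R^m$ be nonempty. Suppose that an estimator satisfies $ER(\hat{\mathbf w})\le b(\theta)<\infty$ for all $\boldsymbol\mu_n,L,\sigma$ and all $\theta\in\Theta$. Then some measurable $f$ satisfies*
$$E|\sigma^{-1}T^{-1}f(\mathcal X)-\theta|^2\le b(\theta)\qquad\text{for all }\sigma>0,\ \theta\in\Theta .$$

*Proof.* Let $\mathcal C$ be the set of functions $\hat\beta$ of the sufficient statistic, modulo null sets, that satisfy all the risk bounds. It is convex, and it is nonempty by the Rao–Blackwell theorem.

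Embed $\mathcal C$ diagonally in the product of the $L^2$ spaces of the parameters concerned. It is bounded in each factor. It is closed because the underlying laws are mutually equivalent. Hence it is compact in the product of the weak topologies.

The maps $g:(r_0,\mathbf r)\mapsto(r_0+a_0,M'\mathbf r+\mathbf a)$ with $M\in\mathcal L$ form a solvable group. They send $(L,U)$ to $(LM,UM)$ and fix $\theta,\sigma,\mathcal X$. The group therefore acts on $\mathcal C$ by the continuous linear maps $\hat\beta\mapsto M\,\hat\beta\circ g$. The Markov–Kakutani theorem, applied along the derived series, gives a common fixed point $\hat\beta$.

For this $\hat\beta$, the statistic $U\hat\beta$ is almost surely invariant under each $g$. The group acts smoothly and simply transitively on $(\bar{\mathbf y},U)$. By Fubini's theorem, $U\hat\beta=f(\mathcal X)$ almost everywhere, and so $L\hat\beta=T^{-1}f(\mathcal X)$. ∎

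### 4.2 Proof of Theorem 2.1

Write $R=R_{\mathbf b}$, $\alpha=\alpha_n$, $D=R+\gamma$ and $c_n=\gamma/(1+\gamma)$. The two portfolios do not depend on $\mathbf B$, so we may choose $\mathbf B$ such that $\theta=(0,\dots,0,\sqrt R)'$. By (4.1),
$$|\varepsilon_{<m}|^2=\frac{\chi_1}{\chi_2},\qquad \varepsilon_m=\frac{\xi_m-|\varepsilon_{<m}|\zeta}{\sqrt{\chi_3}},\qquad |u|^2=(\sqrt{\chi_3R}+\xi_m)^2+\chi_1,\qquad V=\chi_4 .$$
Here $\chi_1,\dots,\chi_4$ are chi-square variables with $m-1$, $d+1$, $N$, $d$ degrees of freedom, $\xi_m$ and $\zeta$ are standard normal, and all six are independent. With $\tilde\chi_i=\chi_i/E\chi_i-1=O(h^{-1/2})$ we obtain
$$\varepsilon_m=\frac{\xi_m-\sqrt\gamma\zeta}{\sqrt n}+O((dh)^{-1/2})=O(d^{-1/2}),\qquad |\varepsilon|^2-\gamma=\gamma(\tilde\chi_1-\tilde\chi_2)+O(\gamma/h).$$
Since $2\sqrt{R\gamma}\le D$ and $D/|\tilde\theta|^2\le2+(2\varepsilon_m^2+\gamma)\chi_2/\chi_1$,
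$$|\tilde\theta|^2=D(1+O(h^{-1/2})),\qquad D/|\tilde\theta|^2=O(1).\tag{4.3}$$

Next, $\mathbf b_n'\mathbf S_n\mathbf b_n\mathbf 1'\mathbf S_n^{-1}\mathbf 1=1+|u|^2/V$. Hence $1-\hat\alpha=(p/d)/\hat D$, where
$$\hat D=\hat R+\frac pd=\frac{d|u|^2}{nV}+\frac{p^2}{dn}=D+\ell+O(D/h),$$
$$\ell=R\tilde\chi_3+2\sqrt{R/n}\,\xi_m+c_n\tilde\chi_1-(R+c_n)\tilde\chi_4=O(Dh^{-1/2}).$$
We also have $D/\hat D=O(1)$. To see this, write $D=R+c_n+c_n\gamma$ and use
$$R\le2|u|^2(1+\xi_m^2/\chi_1)/\chi_3,\qquad c_n\le c_n|u|^2/\chi_1,\qquad c_n\gamma\asymp p^2/(dn).$$
It follows that $\hat\alpha-\alpha=(1-\alpha)\{\ell/D+O(1/h)\}$.

Let $W(a)=\tilde\theta'(a\tilde\theta-\theta)=|\tilde\theta|^2(a-\alpha_n^*)$. Then
$$R(\hat{\mathbf w}(a))-R(\hat{\mathbf w}_O)=W(a)^2/|\tilde\theta|^2.\tag{4.4}$$
Because $\alpha\gamma=(1-\alpha)R$,
$$W(\alpha)=\alpha(|\varepsilon|^2-\gamma)+(2\alpha-1)\theta'\varepsilon,\qquad W(\hat\alpha)=W(\alpha)+(\hat\alpha-\alpha)|\tilde\theta|^2.\tag{4.5}$$
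Inserting the expansions gives, up to errors $O(\sqrt{D\delta_n/h})$,
$$\begin{aligned}W(\alpha)&=\alpha\gamma(\tilde\chi_1-\tilde\chi_2)+(2\alpha-1)\sqrt{R/n}\,(\xi_m-\sqrt\gamma\zeta),\\ W(\hat\alpha)&=c_n(1+\gamma\alpha)(\tilde\chi_1-\tilde\chi_4)+\alpha\gamma(\tilde\chi_3-\tilde\chi_2)+\sqrt{R/n}\,\{\xi_m-(2\alpha-1)\sqrt\gamma\zeta\}.\end{aligned}\tag{4.6}$$
Both right-hand sides are centred and are $O(\sqrt{D\delta_n})$.

Up to factors $1+O(1/h)$, the numbers $n\operatorname{Var}\tilde\chi_i$ are $2/c_n$, $2(1+\gamma)$, $2$ and $2(1+\gamma)$. To the same accuracy, the two variances in (4.6), multiplied by $n/D$, are $K_1(\alpha)$ and
$$2(1-\alpha)(1+\gamma\alpha)^2+2\gamma(2+\gamma)\alpha^2(1-\alpha)+\alpha+\gamma\alpha(2\alpha-1)^2=K(\alpha).$$
The theorem now follows from (4.2)–(4.4). ∎

### 4.3 A prior for which linear shrinkage is almost Bayes

Let $\lambda$ lie in a fixed compact subset of $(0,1)$, and put
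$$k=\frac{\lambda}{1-\lambda},\qquad\Gamma=k(N-1),\qquad s_0=\frac\Gamma d,\qquad A=1+s_0\asymp\Lambda .$$
Let $\rho_j$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{\nu_j}$. Take $\rho_1,\dots,\rho_m$ independent of each other and of $(T,\xi,V)$. The prior is defined recursively by
$$\theta_j=\sqrt{s_{j-1}}\,\rho_j,\qquad s_j=s_{j-1}-\theta_j^2 .$$
Since $1-\rho_j^2\sim\mathrm{Beta}(\nu_{j-1}/2,1/2)$, the product rule for beta variables gives
$$s_j/s_0\sim\mathrm{Beta}(d/2,j/2),\qquad|\theta|^2/s_0\sim\mathrm{Beta}(m/2,d/2).\tag{4.7}$$

The variables $G_j=T_{jj}\rho_j\sim N(0,1)$ and $C_j=T_{jj}^2-G_j^2\sim\chi^2_{\nu_j-1}$ are independent. Let $t_j=(T_{j1},\dots,T_{j,j-1})'$, and let $\mathcal F_j$ be generated by $(t_i,G_i,C_i,\xi_i)_{i\le j}$. Then
$$u_j=t_j'\theta_{<j}+\sqrt{s_{j-1}}\,G_j+\xi_j$$
is conditionally normal given $\mathcal F_{j-1}$, with variance $|\theta_{<j}|^2+s_{j-1}+1=A$. Thus $u\sim N(0,A\mathbf I_m)$, and $u_{>j}$ is independent of $\mathcal F_j$. In particular,
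$$E[X\mid\mathcal F_{j-1},u]=E[X\mid\mathcal F_{j-1},u_j]\qquad\text{for }\mathcal F_j\text{-measurable }X.\tag{4.8}$$

**Lemma 4.2.** *Let $\omega_l=\sqrt N\,\nu_l^{-3/2}$. Under this prior the following hold.*

*(a) If $g$ is a function of $(u,V)$ with $g_l=O(a\omega_l)$ for all $l$, then $E|T'g|^2\le Ca^2\gamma$.*

*(b) $(T'^{-1}\theta)_l=O(\omega_l)$, and its conditional mean given $u$ is*
$$\frac{\Gamma u_l}{A\nu_l\nu_{l-1}}+O(\omega_ld^{-1/2}).$$

*(c) $(T'^{-1}(\theta-k\varepsilon))_l=O(\sqrt\Lambda\,\omega_l)$, and its conditional mean given $u$ is $O(\sqrt\Lambda\,\omega_l/d)$.*

Since $\theta-\lambda\tilde\theta=(1-\lambda)(\theta-k\varepsilon)$, part (c) says that $\lambda\tilde\theta$ almost solves the normal equations of the Bayes rule.

*Proof.* Put $\eta_j=(u_j^2-A)/A^2=O(1/A)$.

*Part (a).* We have $E[t_j\mid\mathcal F_{j-1},u_j]=\theta_{<j}u_j/A$ and $E[(T\theta)_l\mid u]=s_0u_l/A$. By (4.8), $E[(TT')_{jl}\mid u]=s_0u_ju_l/A^2$ for $l<j$. The diagonal entry $|t_j|^2+G_j^2+C_j$ has conditional mean $j+s_0\eta_j+\nu_j-1$. Hence
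$$E[TT'\mid u]=\operatorname{diag}\Big(\nu_j+j-1-\frac{s_0}A\Big)+\frac{s_0}{A^2}uu'\ \preceq\ 2\operatorname{diag}(\nu_j)+\frac{uu'}A .\tag{4.9}$$
Part (a) follows because $\sum\nu_l\omega_l^2\le m/d$ and $(\sum\omega_l)^2\le4(\sqrt\Lambda-1)^2\le4m/d$.

*Two tools.* Let $X=O(a)$ and $Y=O(a')$ be linear forms in $(t_j,G_j,\xi_j)$ with $\mathcal F_{j-1}$-measurable coefficients. Write $\langle X\rangle=\operatorname{Cov}(X,u_j\mid\mathcal F_{j-1})$. We have $T_{jj}^{-2}=C_j^{-1}+O(\nu_j^{-2})$ and $EC_j^{-1}=\nu_j^{-1}+O(\nu_j^{-2})$. Also, $C_j$ is independent of $(\mathcal F_{j-1},t_j,G_j,\xi_j)$. Gaussian regression therefore gives
$$\begin{aligned}E[X/T_{jj}^2\mid\mathcal F_{j-1},u_j]&=\langle X\rangle u_j/(A\nu_j)+O(a/\nu_j^2),\\ E[XY/T_{jj}^2\mid\mathcal F_{j-1},u_j]-E[XY/T_{jj}^2\mid\mathcal F_{j-1}]&=\langle X\rangle\langle Y\rangle\eta_j/\nu_j+O(aa'/\nu_j^2).\end{aligned}\tag{4.10}$$

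For an $(\mathcal F_j)$-martingale $(M_j)_{j\ge l}$, put $\partial_jM=E[M_j-M_{j-1}\mid\mathcal F_{j-1},u_j]$. These are again martingale differences. By (4.8), $E[M_j-M_l\mid u]=E[\sum_{l<i\le j}\partial_iM\mid u]$. Burkholder's inequality and $\sum_{i>l}\nu_i^{-2}\le1/\nu_l$ give
$$\begin{aligned}M_i-M_{i-1}=O(a/\nu_i)\text{ for all }i&\ \Longrightarrow\ M_j-M_l=O(a/\sqrt{\nu_l}),\\ \partial_iM=O(a/\nu_i)\text{ for all }i&\ \Longrightarrow\ E[M_j-M_l\mid u]=O(a/\sqrt{\nu_l}).\end{aligned}\tag{4.11}$$

*Four linear forms.* Fix $l$, and let $z$ be the $l$-th column of $T^{-1}$. Then $z_l=1/T_{ll}$, and $z_j=-t_j'z_{<j}/T_{jj}$ for $j>l$. The ratio $|z_{<j}|^2/|z_{\le j}|^2$ is $\mathrm{Beta}(\nu_j/2,1/2)$ and is independent of $\mathcal F_{j-1}$. Hence $z_l^2/|z_{\le j}|^2\sim\mathrm{Beta}(\nu_{l+1}/2,(j-l)/2)$, and $|z_{\le j}|^2=O(\nu_j/\nu_l^2)$. Define
$$P_j=z_{\le j}'\theta_{\le j},\qquad\Delta_j=\nu_js_j/\Gamma-1+\theta_{\le j}'\varepsilon_{\le j}.$$
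Using also (4.1) and (4.7), we obtain the following table.

| Form | Size | Covariance $\langle\cdot\rangle$ |
|---|---|---|
| $x_j=T_{jj}\theta_j=\sqrt{s_{j-1}}G_j$ | $O(\sqrt{N/\nu_j})$ | $s_{j-1}$ |
| $y_j=T_{jj}\varepsilon_j=\xi_j-t_j'\varepsilon_{<j}$ | $O(\sqrt{\nu_j/d})$ | $1-\theta_{<j}'\varepsilon_{<j}$ |
| $\phi_j=x_j-\Gamma y_j/\nu_{j-1}$ | $O(\sqrt{\Lambda N/\nu_j})$ | $\Gamma\Delta_{j-1}/\nu_{j-1}$ |
| $\zeta_j=T_{jj}z_j=-t_j'z_{<j}$, $j>l$ | $O(\sqrt{\nu_j}/\nu_l)$ | $-P_{j-1}$ |

Given $\mathcal F_{j-1}$, the pair $(y_j,\zeta_j)$ is centred and independent of $(G_j,C_j)$. Also $E[\theta_j^2\mid\mathcal F_{j-1}]=s_{j-1}/\nu_j$. So $\nu_js_j/\Gamma$, $\Delta_j$ and $(P_j)_{j\ge l}$ are martingales. The first starts at 1 and has increments $O(1/\nu_j)$, so it equals $1+O(d^{-1/2})$.

*Part (b).* We have $(T'^{-1}\theta)_l=P_m$ and $P_l=x_l/T_{ll}^2=O(\omega_l)$. The increments are $\zeta_jx_j/T_{jj}^2=O(\omega_l\sqrt{\nu_l}/\nu_j)$, so $P_j=O(\omega_l)$. By (4.10) and $s_{j-1}\le A$,
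$$\partial_jP=O(\omega_l/\nu_j),\qquad E[P_l\mid\mathcal F_{l-1},u_l]=\frac{s_{l-1}u_l}{A\nu_l}+O(\omega_l/\nu_l).$$
Since $\Gamma u_l/(A\nu_l\nu_{l-1})=O(\omega_l)$, part (b) follows from (4.11).

*Part (c).* We have $\Delta_0=0$ and
$$\Delta_j-\Delta_{j-1}=\frac{s_{j-1}-\theta_j^2}\Gamma-\frac{\nu_{j-1}}\Gamma\,\frac{x_j\phi_j}{T_{jj}^2}=O(\sqrt\Lambda/\nu_j).$$
Hence $\Delta_j=O(\sqrt{\Lambda/d})$. As $\theta_j^2/\Gamma=O(\nu_j^{-2})$, formula (4.10) gives
$$\partial_j\Delta=-s_{j-1}\Delta_{j-1}\eta_j/\nu_j+O(\sqrt\Lambda/\nu_j^2)=O(\sqrt{\Lambda/d}\,/\nu_j).$$
By (4.11),
$$E[\Delta_j\mid u]=O(\sqrt\Lambda/d).\tag{4.12}$$

Now put $M_j=P_j-\Gamma z_{\le j}'\varepsilon_{\le j}/\nu_{j-1}$. Then
$$M_m=(T'^{-1}(\theta-k\varepsilon))_l,\qquad M_l=\phi_l/T_{ll}^2=O(\sqrt\Lambda\,\omega_l).$$
Since $E[\zeta_jy_j/T_{jj}^2\mid\mathcal F_{j-1}]=z_{<j}'\varepsilon_{<j}/\nu_{j-2}$,
$$M_j-M_{j-1}=\frac{\zeta_j\phi_j}{T_{jj}^2}-E\Big[\frac{\zeta_j\phi_j}{T_{jj}^2}\,\Big|\,\mathcal F_{j-1}\Big]=O(\omega_l\sqrt{\Lambda\nu_l}/\nu_j).$$
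So $M$ is a martingale and $M_m=O(\sqrt\Lambda\,\omega_l)$. Using (4.10) and $\Gamma/\nu_{j-1}\le A$, we get
$$\partial_jM=-P_{j-1}\frac{\Gamma\Delta_{j-1}}{\nu_{j-1}}\frac{\eta_j}{\nu_j}+O(\omega_l\sqrt{\Lambda\nu_l}/\nu_j^2)=O(\omega_l\sqrt{\Lambda/d}\,/\nu_j),$$
$$E[M_l\mid u]=\frac{\Gamma u_l}{A\nu_l\nu_{l-1}}E[\Delta_{l-1}\mid u]+O(\sqrt\Lambda\,\omega_l/\nu_l).$$
Together with (4.11) and (4.12), this proves (c). ∎

### 4.4 Proofs of Theorem 2.2 and Proposition 2.1

**Proof of Theorem 2.2.** Here $h\to\infty$ and $\Lambda/d\to0$. Since $\Lambda/h=1/h+\Lambda/d$, we may assume $\Lambda\le h$. Fix $\lambda_0$ in the interior of $I$. We claim that
$$\inf_{\hat{\mathbf w}}\sup_{\mathcal M(I)}\{ER(\hat{\mathbf w})-\gamma\alpha_n\}\ge K_0(\lambda_0)/n-o(\delta_n).\tag{4.13}$$

The claim implies the theorem. The functions $K_i/(n\delta_n)$ are Lipschitz on $[0,1]$, uniformly in $n$. So (4.13), applied to arbitrarily short subintervals, and Theorem 2.1 give the lower bound in (2.1). The upper bound in (2.1) is trivial. Applying (2.1) to each cell of a fine partition of $I$ gives the lower bound in (2.2), because $\max_IK\asymp n\delta_n$. Theorem 2.1 gives the upper bound in (2.2).

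*Step 1: a random intensity.* Parametrize the prior of Section 4.3 by $\tau=\log A$. Let $\tau_0,k_0,\Gamma_0,A_0$ correspond to $\lambda_0$. Fix $H\ge1$; the constants in $O(\cdot)$ may now depend on $H$. Let $(\tau-\tau_0)\sqrt h/H$ have density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$, and denote the Fisher information of this density by $i_0$. Set
$$\sigma^2=\exp\{-(\tau-\tau_0)m/N\}.$$
Since $k=(e^\tau-1)d/(N-1)$,
$$\lambda-\lambda_0=\dot\lambda(\tau-\tau_0)+O(1/h),\qquad\dot\lambda=\frac{(1-\lambda_0)(1+\gamma\lambda_0)}{1+\gamma}.$$

Given $\tau$, the components of $\mathcal X$ are independent, with laws $N(0,\sigma^2A\mathbf I_m)$ and $\sigma^2\chi_d^2$. Let $J$ be the $\tau$-derivative of the log joint density of $(\tau,\mathcal X)$. It is the prior score plus
$$\frac d{2N}\big(|u|^2/A-m\big)-\frac m{2N}(V-d).$$
Hence
$$E[J\mid\mathcal X]=0,\qquad E[J(\tau-\tau_0)]=-1,\qquad J=O(\sqrt h),\qquad EJ^2=h(1/2+i_0/H^2).$$
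Put $Q=\dot\lambda J/EJ^2=O(h^{-1/2})$. Then
$$E(\lambda-\lambda_0+Q)^2=E(\lambda-\lambda_0)^2-\dot\lambda^2/EJ^2+o(1/h).\tag{4.14}$$

Write $R=|\theta|^2$, $\alpha=R/(R+\gamma)$ and $D_0=\gamma/(1-\lambda_0)$. By (4.7),
$$R=k_0\gamma(1+O(h^{-1/2})),\qquad E[R\mid\tau]=k\gamma(1+O(1/d)),\qquad\operatorname{Var}(R\mid\tau)=\frac{2k^2\gamma}n(1+O(1/d)).$$
It follows that
$$\alpha-\lambda=\frac{(1-\lambda)(R-k\gamma)}{R+\gamma}=\frac{1-\lambda_0}{D_0}(R-E[R\mid\tau])+O(1/h).$$
Therefore (4.2) yields
$$E|\theta-\lambda_0\tilde\theta|^2=E[\gamma\alpha]+D_0E(\lambda-\lambda_0)^2+\frac{2\lambda_0^2(1-\lambda_0)}n+o(\delta_n).\tag{4.15}$$

*Step 2: a vector orthogonal to all estimators.* Put
$$\Psi_0=\theta-\lambda\tilde\theta-Q\tilde\theta,\qquad u_l^\circ=\frac{\Gamma_0\,\sigma u_l}{\lambda_0A_0\nu_l\nu_{l-1}}.$$
The vector $u^\circ$ is a function of $\mathcal X$. We have $\lambda\tilde\theta=\theta-(1-\lambda)(\theta-k\varepsilon)$. So Lemma 4.2(b),(c), applied conditionally on $\tau$, gives
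$$\sigma^{-1}E[(T'^{-1}\tilde\theta)_l\mid\mathcal X,\tau]=u_l^\circ+O(\omega_lh^{-1/2}).$$
Define
$$g=\sigma^{-1}E[T'^{-1}\Psi_0\mid\mathcal X,\tau]+Qu^\circ,\qquad\psi=\sigma^{-1}T'^{-1}\Psi_0-g .$$
By Lemma 4.2,
$$g_l=O\big(\omega_l(\sqrt\Lambda/d+1/h)\big),\qquad \psi_l=O(\sqrt h\,\omega_l).$$
Moreover, $E[\psi\mid\mathcal X]=-u^\circ E[Q\mid\mathcal X]=0$.

The prior is not supported on $\mathcal E=\{\alpha\in I\}$, so we localize. Since $\alpha-\lambda_0=O(h^{-1/2})$, the probability of $\mathcal E^c$ decays faster than every power of $h$. Let $\pi=P(\mathcal E\mid\mathcal X)$ and $\mathcal E'=\mathcal E\cap\{\pi\ge1/2\}$. Then $P(\mathcal E'^c)\le3P(\mathcal E^c)$. Put
$$\tilde g=1_{\{\pi\ge1/2\}}\,E[1_{\mathcal E^c}\psi\mid\mathcal X]/\pi,$$
$$\Psi=1_{\mathcal E'}\,\sigma T'(\psi+\tilde g)=1_{\mathcal E'}\{\Psi_0+\sigma T'(\tilde g-g)\}.$$
By construction,
$$E[\sigma^{-1}T'^{-1}\Psi\mid\mathcal X]=0.\tag{4.16}$$
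Hölder's inequality gives $\tilde g_l=O(\omega_l/h)$, and we have $|\Psi_0|=O(\sqrt\gamma)$. Inequality (4.9) holds conditionally on $\tau$, so Lemma 4.2(a) applies to functions of $(\mathcal X,\tau)$. Thus
$$E|\Psi-\Psi_0|^2\le C\gamma(\Lambda/d^2+1/h^2)=o(\delta_n).\tag{4.17}$$

*Step 3: the bound.* Suppose that $ER(\hat{\mathbf w})\le\gamma\alpha_n+\mathcal B$ on $\mathcal M(I)$, with $\mathcal B$ finite. Lemma 4.1 gives $\hat\theta=\sigma^{-1}T^{-1}f(\mathcal X)$ with
$$E[1_{\mathcal E}|\theta-\hat\theta|^2]\le E[\gamma\alpha]+\mathcal B\,P(\mathcal E).$$
The vector $\Psi$ vanishes off $\mathcal E$, so $\Psi'\hat\theta$ is integrable. By (4.16) its mean is zero. The same holds for $\Psi'\tilde\theta$, which corresponds to $f(\mathcal X)=\sigma u$. Therefore
$$E[1_{\mathcal E}|\theta-\hat\theta|^2]\ge2E\Psi'(\theta-\hat\theta)-E|\Psi|^2=E|\theta-\lambda_0\tilde\theta|^2-E|\theta-\lambda_0\tilde\theta-\Psi|^2 .$$
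We have $\theta-\lambda_0\tilde\theta-\Psi_0=(\lambda-\lambda_0+Q)\tilde\theta$. By (4.3) and (4.17), the last expectation is $D_0E(\lambda-\lambda_0+Q)^2+o(\delta_n)$. Now (4.14), (4.15) and $\gamma/h\sim(1+\gamma)^2/n$ give
$$\mathcal B\,P(\mathcal E)\ge\frac{2\lambda_0^2(1-\lambda_0)}n+\frac{2(1-\lambda_0)(1+\gamma\lambda_0)^2}{n(1+2i_0/H^2)}-o(\delta_n).$$
The remainder does not depend on the estimator. Letting first $n\to\infty$ and then $H\to\infty$ proves (4.13). ∎

**Proof of Proposition 2.1.** The target has loss $r$. For the lower bound we may take $n=p+1$, because additional observations can be ignored. Apply Lemma 4.1 with $\Theta=\{(\sqrt r,0,\dots,0)'\}$ to an estimator of finite maximal risk, and take $\sigma=1$.

The first coordinate of the resulting estimate is $f_1(u,V)/T_{11}$, where $T_{11}^2\sim\chi_2^2$. Given $(u,V)$, the density of $T_{11}$ is proportional to $t\exp\{-t^2/2-(u_1-t\sqrt r)^2/2\}$ on $t>0$. Hence $E[T_{11}^{-2}\mid u,V]=\infty$. Finite risk forces $f_1=0$ almost everywhere, and then the loss is at least $r$. ∎

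### 4.5 Proof of Theorem 2.3

Let $\tilde S=n^{-1}\mathbf X_n(\mathbf I-\mathbf 1\mathbf 1'/n)\mathbf X_n'$. Central limit theorems for bilinear forms of such matrices go back to Bai, Miao and Pan (2007). Yang (2020) treats general fourth cumulants under stronger moment conditions. We prove the comparison needed here by Lindeberg's replacement method.

**Lemma 4.3.** *Assume (A2) and $p/n\to c\in(0,1)$. Let $\Phi=\sqrt n\sum_ka_k'\tilde S^{\,\iota_k}b_k$. The sum has a fixed number of terms, $\iota_k\in\{1,-1,-2\}$, and the vectors $a_k,b_k$ are nonrandom with bounded norms. Define the weights*
$$w_i=\sum_kc(\iota_k)a_{ki}b_{ki},\qquad c(1)=1,\quad c(-1)=-(1+\gamma),\quad c(-2)=-(1+\gamma)^2(2+\gamma).$$
*If $E_G$ denotes expectation under (A3), then for every real $t$*
$$Ee^{it\Phi}=\exp\Big(-\frac{\kappa_4t^2}2\sum_iw_i^2\Big)\,E_Ge^{it\Phi}+o(1).$$

*Proof.* We may assume $\epsilon_0\le2$. Put $r=2+\epsilon_0/2$.

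*Reductions.* Under a finite fourth moment, the spectrum of $\tilde S$ lies with probability tending to one in any neighbourhood of $\mathcal I=[(1-\sqrt c)^2,(1+\sqrt c)^2]$. See Bai and Silverstein (2010, Chapter 5) and, for the lower edge after centring, Xiao and Zhou (2010).

With probability tending to one, no entry exceeds $\sqrt n$ in modulus. We truncate at this level and standardize. Recentring does not change $\tilde S$, and rescaling multiplies it by $1+O(1/n)$.

We also multiply $x^{\iota_k}$ by a smooth cutoff with compact support in $(0,\infty)$ that equals 1 near $\mathcal I$. By the Helffer–Sjöstrand formula we may then take
$$\Phi=\sqrt n\sum_k\int a_k'G(z)b_k\,\mu_k(dz),\qquad G(z)=(\tilde S-z)^{-1}.$$
The complex measures $\mu_k$ have compact support and integrate any prescribed power of $1/|\operatorname{Im}z|$. All estimates below are dominated by a fixed such power, so they may be integrated. They are uniform over *hybrid* matrices, in which any set of columns is replaced by standard normal columns.

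*Removing a column.* Let $x$ be column $j$ and let $\bar x_j$ be the mean of the other columns. Put $y=x-\bar x_j$ and $\varrho=(n-1)/n^2$. Then $\tilde S=\tilde S_j+\varrho yy'$, where $\tilde S_j\succeq0$ is independent of $x$. Let $G_j$ be its resolvent, and put
$$\beta=(1+\varrho y'G_jy)^{-1},\qquad\bar\beta=(1+\varrho\operatorname{tr}G_j)^{-1},\qquad q=\varrho(y'G_jy-\operatorname{tr}G_j).$$
Then $G-G_j=-\varrho\beta G_jyy'G_j$ and $|\beta|,|\bar\beta|\le|z|/|\operatorname{Im}z|$.

By the truncation and Rosenthal's inequality, all moments of $|\bar x_j|$ are bounded, and $\|q\|_2\le Cn^{-1/2}$. Let $\Pi=(a'y)(b'y)$, where $a,b$ are independent of $x$ and all moments of their norms are bounded. Since $\beta-\bar\beta=-\beta\bar\beta q$ is bounded, Hölder's inequality gives
$$\|\Pi\|_r\le C,\qquad\|(\beta-\bar\beta)\Pi\|_2\to0.\tag{4.18}$$

*First-order limits.* Let $a,b$ be nonrandom unit vectors and let $\bar x$ be the mean of all columns. Then
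$$a'Gb-a'G_jb=-\varrho\beta(a'G_jy)(b'G_jy),$$
$$a'G\bar x-a'G_j\bar x_j=-\varrho\beta(a'G_jy)(\bar x_j'G_jy)+\beta a'G_jy/n .$$
Both differences have $L^r$ norm at most $C/n$. By Burkholder's inequality, $a'Gb$ and $a'G\bar x$ are within $Cn^{-1/2}$ of their means in $L^r$.

Replacing $\beta$ by $\bar\beta$ shows that a change in the law of one column changes these means by $o(1/n)$. For normal columns the means are $s(z)a'b+o(1)$ and $0$, where $s$ is the Marchenko–Pastur Stieltjes transform. As $pn^{-r/2}\to0$, a union bound over the coordinate vectors gives, in probability,
$$a'G_j\bar x_j\to0,\qquad\max_i|(G_ja-s(z)a)_i|\to0,\qquad\bar\beta\to(1+cs(z))^{-1}.\tag{4.19}$$
Here we passed from $G$ to $G_j$ by the rank-one identities above.

*Replacement.* Let $\Phi_j$ be $\Phi$ with $G_j$ in place of $G$, and let $\Pi_k=(a_k'G_jy)(b_k'G_jy)$. Then
$$\Phi-\Phi_j=-\sqrt n\,\varrho\sum_k\int\beta\,\Pi_k\,d\mu_k .$$
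By (4.18), up to $o(1/n)$ in $L^1$,
$$e^{it\Phi}=e^{it\Phi_j}\{1+it(\Phi-\Phi_j)-t^2(\Phi-\Phi_j)^2/2\}.$$

Let $E_x$ denote expectation over $x$. For the linear term, write
$$\beta-\bar\beta=-\bar\beta^2q-\bar\beta q(\beta-\bar\beta).$$
By (4.18), $E|q(\beta-\bar\beta)\Pi_k|=o(n^{-1/2})$. For bounded vectors $a,b$ independent of $x$, direct expansion gives
$$|E_x[(x'G_jx-\operatorname{tr}G_j)(a'x)(b'x)]|\le C,\qquad|E_x[(x'G_jx-\operatorname{tr}G_j)a'x]|\le C\sqrt n .$$
Hence, by (4.19),
$$E|E_x[q\Pi_k]|\le C/n+Cn^{-1/2}E\big(|a_k'G_j\bar x_j|+|b_k'G_j\bar x_j|\big)=o(n^{-1/2}).$$
So $\beta$ may be replaced by $\bar\beta$ at a cost of $o(1/n)$. The conditional mean of the linear term then depends only on the first two moments of $x$.

In the quadratic term, (4.18) and (4.19) allow us to replace $\beta$ by $\bar\beta$ and $y$ by $x$. This turns $(\Phi-\Phi_j)^2$ into $(x'Mx)^2/n$, where
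$$M=-n\varrho\sum_k\int\bar\beta\,G_ja_kb_k'G_j\,d\mu_k .$$
For a non-normal column, $E_x(x'Mx)^2$ exceeds its normal value by $(\kappa_4+o(1))\sum_iM_{ii}^2$. By (4.19), the diagonal of $M$ is within $o_P(1)$, in Euclidean norm, of $(\sum_kc_ka_{ki}b_{ki})_i$. The Marchenko–Pastur equation and Stokes' theorem give
$$c_k=-\int\frac{s^2}{1+cs}\,d\mu_k=\frac1{2\pi i}\oint z^{\iota_k}\{s(z)+zs(z)^2\}\,dz,$$
where the contour surrounds $\mathcal I$ but not $0$.

We have $s+zs^2\sim z^{-2}$ at infinity, $s(0)=(1-c)^{-1}$ and $s'(0)=(1-c)^{-3}$. So $c_k$ equals $1$, $-s(0)$ or $-s'(0)-s(0)^2$ for $\iota_k=1,-1,-2$. These are the limits of $c(\iota_k)$.

Each of the $n$ replacements thus multiplies $Ee^{it\Phi}$ by $1-\kappa_4t^2\sum_iw_i^2/(2n)$, up to an additive error $o(1/n)$. The lemma follows. ∎

**Proof of Theorem 2.3.** Keep the notation of Section 4.2. The identities (4.4) and (4.5) do not require normality. Write $\mathbf v=\sqrt R\,\bar{\mathbf v}$ with a unit vector $\bar{\mathbf v}\perp\mathbf e$, and put
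$$F_1=\mathbf e'\tilde S^{-1}\mathbf e,\quad F_2=\mathbf e'\tilde S^{-2}\mathbf e,\quad F_3=\bar{\mathbf v}'\tilde S^{-1}\mathbf e,\quad F_4=\frac{(\mathbf e+\mathbf v)'\tilde S(\mathbf e+\mathbf v)}{1+R}.$$
Since $\Sigma_n^{1/2}\hat{\mathbf w}(1)/\sigma=\tilde S^{-1}\mathbf e/F_1$,
$$|\varepsilon|^2=F_2/F_1^2-1,\qquad\theta'\varepsilon=-\sqrt R\,F_3/F_1,\qquad\hat R+1=(1-p/n)(1+R)F_1F_4.\tag{4.20}$$

Under (A3) we have $F_1=n/V$ and $nF_4\sim\chi^2_N$. With the expansions of Section 4.2, this gives
$$(F_1,F_2,F_3,F_4)=(1+\gamma,(1+\gamma)^3,0,1)+O_P(n^{-1/2}).$$
By Lemma 4.3 and the criterion for tightness in terms of characteristic functions, the same holds under (A2). As $D\asymp1+R$, it follows that $|\tilde\theta|^2/D\to1$ in probability and that
$$W(\hat\alpha)=W(\alpha)+(1-\alpha)(\hat R-R)+O_P(1/n).$$

Now linearize (4.20). The numbers $\alpha/\sqrt D$, $\sqrt{R/D}$ and $(1-\alpha)(1+R)/\sqrt D$ are bounded. Hence $\sqrt{n/D}\,W(\alpha)$ and $\sqrt{n/D}\,W(\hat\alpha)$ are statistics of the type in Lemma 4.3, up to nonrandom constants and $o_P(1)$. They also equal $Z_1$ and $Z$ up to $o_P(1)$.

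The linearizations of $|\varepsilon|^2$, $\theta'\varepsilon$ and $\hat R$ have the weights
$$\gamma e_i^2,\qquad e_iv_i,\qquad(e_i+v_i)^2-(1+R)e_i^2 .$$
By (4.5), the weights of $W(\alpha)$ are $\alpha\gamma e_i^2+(2\alpha-1)e_iv_i$. Since $\alpha\gamma=(1-\alpha)R$, those of $W(\hat\alpha)$ are $e_iv_i+(1-\alpha)v_i^2$. Their sums of squares, divided by $D$, are $\Omega_1$ and $\Omega$.

Under (A3), (4.6) shows that $Z_1$ and $Z$ are asymptotically centred normal with variances $K_1(\alpha)$ and $K(\alpha)$. Lemma 4.3 now gives the two characteristic functions. The last assertion follows from (4.4). ∎
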